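\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\Quant}{Quantile}
\DeclareMathOperator{\Var}{Var}

\title{Multi-Agent Conformal Prediction with a Coverage Law\\ Uniform in the Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents with shifted covariate distributions can calibrate a prediction set together: each reports a weighted quantile of its scores, and a server takes a quantile of the reports. Vejling et al.\ (2026) tune this scheme with an asymptotic Beta description of its calibration-conditional coverage, for a fixed number $K$ of agents. That description has the wrong variance in general, and we show that no choice of variance rescues it when $K$ is much larger than the local sample size $n$. We change the local quantile and prove a coverage law that holds uniformly in $K$, with Kolmogorov error $O(n^{-1/2})$ and Wasserstein error $O(n^{-1}K^{-1/2})$. The resulting \emph{martingale quantile-of-quantiles} (MQQ) method needs one round of communication and as little as one score per agent. Its calibration-conditional guarantee is exact for all $K$ and all sample sizes. With a number of scores per agent independent of $K$ and $n$, it comes arbitrarily close to the best limiting overcoverage of any centralized threshold with the same validity property. The main tool is a Berry--Esseen inequality whose error vanishes linearly at the nominal coverage level.
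\end{abstract}

\section{Introduction}

Conformal prediction turns a fitted score into a prediction set by estimating one quantile of that score. An agent with few calibration points estimates this quantile poorly, so the coverage of the set it deploys is variable. Other agents can help, provided that their data are reweighted and that the remaining variability is known well enough to be compensated for.

\citet{Vejling2026} proposed a weighted quantile-of-quantiles for this purpose. Their main result describes its coverage distribution in the limit of large local samples, with the number of agents fixed and no error bound. Collaboration is most valuable, however, when the agents are many. Aggregation then removes the noise in the local quantiles but keeps their bias, so approximation errors that are harmless for one agent determine the outcome. This paper gives a finite-sample coverage law whose accuracy does not deteriorate as agents are added.

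\paragraph{Problem formulation:}
We condition on the training data throughout. There are $K$ data agents (DAs). The $k$-th holds $n_k$ calibration points $(X_i^k,Y_i^k)\sim\PP^k$, their scores $S_i^k=\hat s(X_i^k,Y_i^k)$, and weights $r_i^k=r^k(X_i^k)$. Here $r^k:\mathcal X\to[0,1]$ and $b_k=\EE r_1^k>0$. An independent test point $(X,Y)$ comes from the DA being served, say DA~1, and $F$ is the distribution function of its score. The reweighted score distribution of DA $k$ is
\[
F_k(t)=\EE\big[r_1^k\ind{S_1^k\le t}\big]/b_k .
\]
We use two assumptions.
\begin{itemize}
\item[($\mathcal A1$)] The calibration points are independent, and identically distributed within each DA.
\item[($\mathcal A2$)] $F$ is continuous, and $F_k=F$ and $b_k\ge1/B$ for all $k$, with $B$ known.
\end{itemize}
Under covariate shift with known density ratios $\omega^k=\mathrm d\PP^1_X/\mathrm d\PP^k_X\le B$ and continuous scores, ($\mathcal A2$) holds with $r^k=\omega^k/B$. This is the setting in which Proposition~1 of \citet{Vejling2026} is proved, except that we need no lower bound on the ratios.

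Put $p=1-\alpha$. A threshold $Q\in[-\infty,\infty]$ gives the set $\mathcal C(x)=\{y:\hat s(x,y)\le Q\}$. Its coverage, given the calibration data and any auxiliary randomness, is $F(Q)$. Marginal coverage (MC) asks for $\EE F(Q)\ge p$, and calibration-conditional coverage (CCC) asks for $\PP(F(Q)\ge p)\ge1-\delta$, where $\alpha,\delta\in(0,1)$. We write $\Quant(a;\nu)$ for the smallest $t$ with $\nu([-\infty,t])\ge a$, and $\delta_t$ for a point mass. The standard normal distribution function and density are $\Phi$ and $\varphi$, and $\xi_1,\xi_2,\dots$ are independent standard normal variables. Finally,
\[
N=\sum_kn_k,\qquad \bar n=N/K,\qquad K_*=N/\max_kn_k .
\]

The rule of \citet{Vejling2026} uses the threshold $\Quant(1-\tau;\sum_kw_k\delta_{Q_\beta^k(x)})$, where
\begin{equation}\label{eq:old}
Q^k_\beta(x)=\inf\Big\{t:\ \sum_ir_i^k\ind{S_i^k\le t}\ge(1-\beta)\Big(\sum_ir_i^k+r^k(x)\Big)\Big\}.
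\end{equation}
Their Proposition~1 approximates its coverage by the same weighted quantile of independent variables with laws $\mathrm{Beta}((1-\beta)(n^k_{\rm eff}+1),\beta(n^k_{\rm eff}+1))$, where $n^k_{\rm eff}=(\sum_ir_i^k)^2/\sum_i(r_i^k)^2$ is Kish's effective sample size. Both sides tend to the constant $1-\beta$, so convergence in distribution does not compare their fluctuations. A CCC guarantee depends on those fluctuations, and we therefore work with the Kolmogorov distance.

\paragraph{Preview of proposed method:}
We keep the weighted quantile at the server and replace \eqref{eq:old} by the point at which a bounded martingale, indexed by the candidate threshold, crosses a uniform variable. Under ($\mathcal A2$) let $q=\max\{t:F(t)=p\}$ and
\begin{equation}\label{eq:sigma}
\sigma_k^2=\EE\big[(r_1^k/b_k)^2(\ind{S_1^k\le q}-p)^2\big],\qquad
m_k=\frac{n_k\,p(1-p)}{\sigma_k^2},\qquad d_k=\frac{\sqrt{n_k}}{\sigma_k}.
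\end{equation}
Then $\min(p,1-p)^2\le\sigma_k^2\le Bp(1-p)$. The effective sample size $m_k\ge n_k/B$ takes the place of $n_{\rm eff}^k$. In the simplest version, each DA sends one score and all $n_k$ are of order $n$. We prove that, for every $K$,
\[
\sup_v\Big|\PP(F(Q)\le v)-\PP\Big(\Quant\Big(1-\tau;\sum_kw_k\delta_{U^k}\Big)\le v\Big)\Big|\le\frac{C}{\sqrt n},
\]
where the $U^k$ are independent Gaussians with variances $p(1-p)/m_k$. The constant does not depend on $K$, and the difference is zero at $v=p$.

Ordinary normal approximation cannot give this bound. It leaves an error of order $n^{-1/2}$ in each local distribution function, whereas a quantile of $K$ reports detects common errors of order $K^{-1/2}$. We prove that the local error at $v$ is at most $C|v-p|$. On the window $|v-p|\lesssim(nK)^{-1/2}$ in which the aggregate lies, this is smaller than $K^{-1/2}$ by the required factor $n^{-1/2}$.

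\paragraph{Related works:}
\citet{Humbert2023,Humbert2024} introduced the quantile-of-quantiles and found its exact coverage law for identically distributed agents. Their argument uses uniform order statistics and does not extend to the weighted quantiles of \citet{Tibshirani2019}. \citet{Lu2023} and \citet{Plassier2024} study federated calibration with heterogeneous agents by other means.

For one shifted sample, \citet{Park2022} obtain finite-sample CCC by rejection sampling, which retains about $n/B$ points. Concentration-based guarantees are given by \citet{Almeida2025}, \citet{PournaderiXiang2026} and \citet{Pournaderi2026a}. The last paper identifies $\sigma_k^2$ as the limiting variance of a single weighted quantile. \citet{Pournaderi2026b} adds a Berry--Esseen bound of order $n^{-1/2}$ and observes that Kish's formula can misstate the variance. The variance formula is thus due to Pournaderi, and part (a) of our Proposition~\ref{prop:old} is a direct multi-agent version of those results.

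Our local construction comes from testing by betting. Betting on the Gaussian probability of a terminal event goes back to the game-theoretic central limit theorem of \citet{Shafer2001}, and \citet{Voracek2025} use related horizon-aware bets. Our bets follow the Gaussian-efficient design of \citet{Martinez2026}, who also use a shared predictable variance estimate to make the inverted test an interval. Exact-size tests for a bounded mean are constructed differently in \citet{LOOT}. We claim neither these bets nor exact testing of a single mean as new. Our contributions are the $C|v-p|$ error bound, the coverage law uniform in $K$ that follows from it, and its consequences for multi-agent calibration.

The obstacle at $K\approx n$ is familiar in distributed estimation, where the bounds of \citet{Minsker2017} for a median of local estimators contain the average local Berry--Esseen error. Using several quantile levels to improve the efficiency of a median is also a known idea \citep{Tu2021}. Table~\ref{tab:related} summarizes the closest conformal results.

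\begin{table}[t]
\centering\footnotesize
\caption{Closest results. ``Actual var.'' means that calibration uses the variance \eqref{eq:sigma}, rather than a bound or a proxy.}
\label{tab:related}
\begin{tabular}{lccccc}
\toprule
 & Multi-agent & Shift & Finite-sample CCC & Actual var. & Error of coverage law\\
\midrule
\citet{Humbert2024} & yes & no & yes & N/A & $0$\\
\citet{Park2022} & no & yes & yes & no & N/A\\
\citet{Pournaderi2026a} & no & yes & yes & no & $o(1)$, $K=1$\\
\citet{Pournaderi2026b} & no & yes & asymptotic & yes & $O(n^{-1/2})$, $K=1$\\
\citet{Vejling2026} & yes & yes & no & no & need not vanish\\
This work & yes & yes & exact & yes & $O(n^{-1/2})$, all $K$\\
\bottomrule
\end{tabular}
\end{table}

\section{Martingale quantile-of-quantiles}\label{sec:method}

\textbf{\emph{Training phase:}} fit the score and the weight functions. Fix aggregation weights $w_k>0$ summing to one, a number $L$ of reports per DA, and levels $0<u_1<\dots<u_L<1$ with
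\begin{equation}\label{eq:feasible}
u_1^K\le\delta\le1-(1-u_L)^K .
\end{equation}
For example, $L=1$ and $u_1=\delta$ is allowed for every $K$. Put $z_l=\Phi^{-1}(u_l)$.

\textbf{\emph{Calibration phase:}} each DA does the following, and we omit its index $k$. Define
\[
g_i(t)=r_i\big(\ind{S_i\le t}-p\big)\in[-1,1],\qquad \varsigma_0=\min(p,1-p)/B .
\]
Set $\hat\varsigma_1=1$. For $i\ge2$ let $\hat q_i$ be the smallest $t\in\{S_1,\dots,S_{i-1}\}$ with $\sum_{j<i}g_j(t)\ge0$, and set
\[
\hat\varsigma_i^2=\max\Big\{\varsigma_0^2,\ \frac1{i-1}\sum_{j<i}g_j(\hat q_i)^2\Big\}.
\]
With $I(x)=\varphi(\Phi^{-1}(x))$, start from $M_0(t;u)=u$ and iterate
\begin{equation}\label{eq:rec}
M_i(t;u)=M_{i-1}(t;u)+h_i\big(M_{i-1}(t;u)\big)\,g_i(t),\qquad
h_i(x)=\min\Big\{\frac{I(x)}{\hat\varsigma_i\sqrt{n-i+1}},\ \frac x2,\ \frac{1-x}2\Big\}.
\end{equation}
The first entry of the minimum imitates the conditional probability that a Gaussian random walk ends above a cutoff. The other two keep $M_i$ inside $(0,1)$ and make it monotone in $t$ and $u$. The DA draws one independent $V\sim\mathrm{Uniform}([0,1])$ and reports
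\[
Q_l^k=\inf\{t\in\mathbb R:M_{n}(t;u_l)\ge V\},\qquad l=1,\dots,L .
\]
Each report is a calibration score or $\pm\infty$, and is found by bisection over the sorted scores.

The server chooses $\tau$ from a known distribution. Let
\[
\psi(y)=\frac1L\#\{l:y\le z_l\},\qquad \Gamma=\sum_kw_k\psi(\xi_k).
\]
Let $a_-$ be the largest atom of $\Gamma$ with $\PP(\Gamma\ge a_-)\ge\delta$. If equality holds, set $1-\tau=a_-$. Otherwise let $a_+$ be the next atom, and draw $1-\tau\in\{a_-,a_+\}$ independently of everything else so that
\begin{equation}\label{eq:tau}
\PP(\Gamma\ge1-\tau)=\delta .
\end{equation}
By \eqref{eq:feasible}, this is possible and $1-\tau\in(0,1]$. The server returns
\[
Q=\Quant\Big(1-\tau;\ \sum_{k=1}^K\sum_{l=1}^L\frac{w_k}L\,\delta_{Q_l^k}\Big).
\]

\textbf{\emph{Testing phase:}} DA~1 outputs $\{y:\hat s(X,y)\le Q\}$, with no further communication.

\begin{remark}[Designing the weights]
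The efficient choice is $w_k\propto\sqrt{m_k}$. Section~\ref{sec:weights} shows how to estimate it at the cost of one more number in each DA's message.
\end{remark}

\paragraph{Limitations:}
The method is randomized, depends on the order of the data, and is run for one value of $\alpha$. The weights must be bounded. We do not compute the constants in the approximation bounds, although the CCC guarantee involves none. The optimality result concerns thresholds that satisfy \eqref{eq:valid} below. Rules that rely on a known normalization of the ratios \citep{Pournaderi2026b}, or on all reweighted laws being identical \citep{Vardi1985}, can have smaller variance.

\paragraph{Key theoretical results:}
We first record what is true of the original rule.

\begin{proposition}\label{prop:old}
Let $\mathrm{Cov}^{\rm wqq}$ be the conditional coverage of the rule built from \eqref{eq:old}, with $\beta=1-p$.
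\begin{itemize}
\item[(a)] Under ($\mathcal A1$)--($\mathcal A2$), for any fixed weights $w_k$ and any $\tau\in[0,1)$,
\[
\sup_v\Big|\PP(\mathrm{Cov}^{\rm wqq}\le v)-\PP\Big(\Quant\Big(1-\tau;\sum_kw_k\delta_{p+\xi_k/d_k}\Big)\le v\Big)\Big|\le C(p,B)\sum_kn_k^{-1/2}.
\]
\item[(b)] Take $\beta=\tau=1/2$, $n_k=n$ and $w_k\propto n^k_{\rm eff}$. There is a covariate shift with ratios in $[1/2,3/2]$ and continuous scores independent of the covariates such that $\PP(\mathrm{Cov}^{\rm wqq}\le1/2)\le Cn/K$ for all $K\ge2$ and all large $n$. The Beta approximation gives this event probability at least $1/2$, whatever effective sample sizes it uses.
\end{itemize}
\end{proposition}

Replacing $n_{\rm eff}^k$ by $m_k$ therefore repairs the approximation for fixed $K$, but not for $K\gg n$. The main theorem shows that MQQ has no such restriction. Its reference variable is
\[
U=\Quant\Big(1-\tau;\ \sum_{k,l}\frac{w_k}L\,\delta_{U_l^k}\Big),\qquad U_l^k=p+(\xi_k-z_l)\sqrt{\frac{p(1-p)}{m_k}} .
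\]
Call the weights \emph{$\kappa$-balanced} if $\max_kw_k/\sqrt{n_k}\le\kappa\min_kw_k/\sqrt{n_k}$. The weights $w_k\propto\sqrt{m_k}$ are balanced with $\kappa$ depending only on $p$ and $B$.

\begin{theorem}[Coverage law for any number of agents]\label{thm:main}
Assume ($\mathcal A1$).
\begin{itemize}
\item[(a)] For all $K$ and all $n_1,\dots,n_K\ge1$,
\begin{equation}\label{eq:valid}
\PP(Q\le t)\le\delta\quad\text{for every real $t$ with }\max_kF_k(t)\le p .
\end{equation}
Hence $\PP(F(Q)\ge1-\alpha-\Delta)\ge1-\delta$, where $\Delta=\max_k\sup_t(F_k(t)-F(t))$ measures the error of the weights. Under ($\mathcal A2$),
\[
\PP(F(Q)\ge1-\alpha)=1-\delta .
\]
\item[(b)] Assume ($\mathcal A2$) and $\kappa$-balanced weights, and put $\mathcal E(v)=|\PP(F(Q)\le v)-\PP(U\le v)|$. There are $C,c,n_0>0$, depending only on $\alpha,\delta,B,\kappa,u_1,\dots,u_L$, such that for $\bar n\ge n_0$,
\begin{align}
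\sup_v\mathcal E(v)&\le\frac C{\sqrt{\bar n}}+Ce^{-cK_*}\min\Big\{1,\sum_kn_k^{-1/2}\Big\},\label{eq:kol}\\
\int_{\mathbb R}\mathcal E(v)\,\mathrm dv&\le\frac C{\bar n\sqrt K}+Ce^{-cK_*}\sum_kn_k^{-1}.\label{eq:was}
\end{align}
In particular, if $n\le n_k\le\kappa n$ for all $k$, the bounds are $O(n^{-1/2})$ and $O(n^{-1}K^{-1/2})$, uniformly in $K$.
\end{itemize}
\end{theorem}

The bound \eqref{eq:kol} tends to zero in the regime of \citet{Vejling2026}, where $K$ is fixed and every $n_k$ grows. It also tends to zero whenever $\bar n\to\infty$ and $K_*\to\infty$, at any relative speed and even if some DAs hold a single point.

\begin{corollary}[Marginal coverage]\label{cor:mc}
In Theorem~\ref{thm:main}(b), take $\delta=1/2$ and symmetric levels, $u_l+u_{L+1-l}=1$. Then $|\PP(Y\in\mathcal C(X))-(1-\alpha)|$ is at most the right side of \eqref{eq:was}.
\end{corollary}

All constants are uniform over $\alpha$ in compact subsets of $(0,1)$. For comparable sample sizes, raising $p$ by $C/(n\sqrt K)$ thus gives MC at level $1-\alpha$. This correction is of smaller order than the fluctuation scale $(nK)^{-1/2}$.

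The last result concerns overcoverage. Write $\|\cdot\|$ for the Euclidean norm and put
\[
\Sigma=\|d\|=\Big(\frac{\sum_km_k}{p(1-p)}\Big)^{1/2},\qquad \zeta=\Phi^{-1}(1-\delta),\qquad
\rho=\frac{L^{-1}\sum_l\varphi(z_l)}{\sqrt{\Var\psi(\xi_1)}} .
\]

\begin{theorem}[Efficiency]\label{thm:eff}
Consider a sequence of problems satisfying ($\mathcal A1$)--($\mathcal A2$), with $\alpha,\delta,B,\kappa$ fixed, $\bar n\to\infty$, and $\min\{1/K_*,\sum_kn_k^{-1/2}\}\to0$. Let the weights be $\kappa$-balanced with $\langle w,d\rangle/(\|w\|\|d\|)\to1$.
\begin{itemize}
\item[(a)] If the levels are fixed and $K_*\to\infty$, then $\rho\Sigma(F(Q)-p)\stackrel d\to\mathcal N(\zeta,1)$.
\item[(b)] With $z_l=(l-\frac{L+1}2)/\sqrt L$, and whether or not $K$ grows, for every real $x$,
\[
\lim_{L\to\infty}\ \limsup\ \big|\PP\big(\Sigma(F(Q)-p)\le x\big)-\Phi(x-\zeta)\big|=0 .
\]
\item[(c)] Let $\hat Q$ be any randomized threshold computed from the pooled data that satisfies \eqref{eq:valid} under all laws obeying ($\mathcal A1$). Then, for every $x>0$,
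\[
\limsup\ \PP\big(\Sigma(F(\hat Q)-p)\le x\big)\le\Phi(x-\zeta).
\]
\end{itemize}
\end{theorem}

With many agents, MQQ thus behaves like ordinary conformal calibration on $\rho^2\sum_km_k$ points from the test distribution. One report with $z_1=0$ gives $\rho^2=2/\pi$, and two reports with $z_l=\pm0.612$ give $\rho^2\approx0.81$. Parts (b) and (c) match at every $x>0$, and they hold for each sequence of distributions, not only in the worst case. All proofs are in Section~\ref{sec:proofs}.

\section{Numerical illustration}

The figures in this section are computed from formulas; no simulations were run. Let $\alpha=\delta=0.1$, and let the test covariate be uniform on $[0,1]$. Consider a DA with $n$ points whose density ratio is $10$ on $(0.9,1]$ and $10/11$ elsewhere. The ratio has second moment $20/11$, so $n_{\rm eff}/n\to0.55$ for every score. Rejection sampling keeps $0.10n$ points on average.

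Table~\ref{tab:example} evaluates \eqref{eq:sigma} for three scores. It also gives the CCC probability when this DA alone is used for calibration. For the Beta approximation, Proposition~\ref{prop:old}(a) gives the limit $\Phi(\zeta\sqrt{m/(0.55n)})$. The approximation is invalid in the first row and conservative in the third. In the third row, $m$ is almost ten times the sample size retained by rejection sampling.

\begin{table}[h]
\centering\small
\caption{One shift and three scores. The nominal CCC probability is $0.900$.}
\label{tab:example}
\begin{tabular}{lcccc}
\toprule
Score & $\sigma^2$ & $m/n$ & Beta with $n_{\rm eff}$ (limit) & MQQ (every $n$)\\
\midrule
$X$ & $9/11$ & $0.11$ & $0.717$ & $0.900$\\
independent of $X$ & $9/55$ & $0.55$ & $0.900$ & $0.900$\\
$1-X$ & $1/11$ & $0.99$ & $0.957$ & $0.900$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

A quantile of many local reports is governed by their distributions very close to the nominal level. Controlling the local error there gives a coverage law for shifted agents at the single-agent Berry--Esseen rate, however many agents take part, together with exact CCC and one-shot communication. Unbounded density ratios and explicit constants for the marginal guarantee are left open.

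\appendix
\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs}\label{sec:proofs}

We first derive the results of Section~\ref{sec:method} from Lemmas~\ref{lem:mono} and~\ref{lem:core}, which concern a single DA and are proved afterwards. Positive constants $C,c$ and the constants in $O(\cdot)$ may change from line to line. Unless stated otherwise, they depend only on the parameters listed in Theorem~\ref{thm:main}(b), and on $p$ only through a lower bound on $\min(p,1-p)$.

Under ($\mathcal A2$), put $t_v=\max\{t:F(t)=v\}$ for $v\in(0,1)$, so that $F(t)\le v$ if and only if $t\le t_v$. For one DA write $\varsigma^2=\EE g_1(q)^2=b^2\sigma^2$. Since $g_i(t)^2=r_i^2(p^2+(1-2p)\ind{S_i\le t})$, we have $|g_i(t)^2-g_i(q)^2|\le|g_i(t)-g_i(q)|$. Consequently
\begin{equation}\label{eq:moments}
\mu:=\EE g_1(t_v)=b(v-p),\qquad |\EE g_1(t_v)^2-\varsigma^2|\le|\mu|,\qquad \varsigma_0^2\le\EE g_1(t)^2\le1\ \text{ for all }t.
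\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) By Lemma~\ref{lem:mono}, the events $\{Q_l^k\le t\}$ increase with $l$, and have probability at most $u_l$ when $F_k(t)\le p$. Hence $L^{-1}\#\{l:Q_l^k\le t\}$ is stochastically smaller than $\psi(\xi_k)$. These variables are independent over $k$, and $Q\le t$ exactly when their $w$-weighted sum is at least $1-\tau$. So \eqref{eq:valid} follows from \eqref{eq:tau}.

The second claim is trivial if $\Delta\ge p$. Otherwise let $t^*=\inf\{t:F(t)\ge p-\Delta\}$. Then $F(Q)<p-\Delta$ if and only if $Q<t^*$, and \eqref{eq:valid} applies to every $t<t^*$. Let $t\uparrow t^*$.

Under ($\mathcal A2$), Lemma~\ref{lem:mono} gives $\PP(Q_l^k\le q)=u_l$, so the stochastic comparison is an equality in law and $\PP(F(Q)\le p)=\delta$. A finite $Q$ is a score with positive weight. Almost surely no such score has $F$-value $p$, because $F_k=F$ is continuous. Thus $\PP(F(Q)<p)=\delta$.

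(b) \emph{Step 1: reduction to independent counts.} Fix $v$, and put $x=\sqrt N(v-p)$, $\theta_k=d_k(v-p)$, and
\[
J_k=\frac1L\#\{l:F(Q_l^k)\le v\},\qquad \tilde J_k=\frac1L\#\{l:U_l^k\le v\}=\psi(\xi_k-\theta_k).
\]
Then $F(Q)\le v$ if and only if $\sum_kw_kJ_k\ge1-\tau$, and likewise for $U$ and $\tilde J_k$. Let
\[
e_k(v)=\max_l\big|\PP(F(Q_l^k)\le v)-\Phi(z_l+\theta_k)\big| .
\]
The events being counted are nested, so each point mass of $J_k$ is within $2e_k(v)$ of that of $\tilde J_k$. Lemma~\ref{lem:core} gives
\begin{equation}\label{eq:ek}
e_k(v)\le C\min\{|v-p|,n_k^{-1/2}\},\qquad \int e_k(v)\,\mathrm dv\le C/n_k .
\end{equation}

Let $\bar u=\EE\Gamma=L^{-1}\sum_lu_l$. We have $\PP(\Gamma\ge a_-)\ge\delta$ and $\PP(\Gamma\le a_-)>1-\delta$, so Hoeffding's inequality gives $|a_--\bar u|\le C\|w\|$. Consecutive atoms of $\Gamma$ differ by at most $\max_kw_k/L$. Therefore
\begin{equation}\label{eq:cut}
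|1-\tau-\bar u|\le C\|w\| .
\end{equation}
We condition on $\tau$ and take $v\ge p$. The case $v<p$ is the same with the inequalities reversed, working with $\{F(Q)\le v\}$ in place of $\{F(Q)>v\}$.

\emph{Step 2: a tail bound for hybrids.} Call a vector $J'$ a hybrid if its coordinates are independent and each $J'_k$ has the law of $J_k$ or of $\tilde J_k$. If $x\le\sqrt{K_*}$, then $\sqrt{n_k}(v-p)\le1$ and $0\le\theta_k\le C$ for all $k$. By \eqref{eq:ek},
\[
\EE J'_k\ge\bar u+(c\sqrt{n_k}-C)(v-p).
\]
Balance gives $w_k\ge\kappa^{-1}\|w\|\sqrt{n_k/N}$, and $\sum_kw_k\le\sqrt K\|w\|$. So, for $n_0$ large enough,
\[
\sum_kw_k\EE J'_k-\bar u\ \ge\ \|w\|\,x\,(c-C/\sqrt{\bar n})\ \ge\ \tfrac c2\|w\|\,x .
\]
The left side is nondecreasing in $v$. Hence \eqref{eq:cut} and Hoeffding's inequality give, for all $x\ge0$ and every hybrid,
\begin{equation}\label{eq:tail}
\PP\Big(\sum_kw_kJ'_k<1-\tau+\|w\|\Big)\le Ce^{-c\min\{x^2,K_*\}} .
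\end{equation}

\emph{Step 3: the range $x\le\sqrt{K_*}$.} Let $P$ and $\tilde P$ be the laws of $(J_k)_k$ and $(\tilde J_k)_k$, and let $H^2=\sum(\sqrt P-\sqrt{\tilde P})^2$ be their squared Hellinger distance. Every point mass of $\tilde J_k$ is at least $c$, because $\theta_k$ is bounded. Squared Hellinger distance is subadditive over products, so
\[
H^2\le C\sum_ke_k(v)^2\le CK(v-p)^2=Cx^2/\bar n .
\]
For $A=\{j:\sum_kw_kj_k<1-\tau\}$, the Cauchy--Schwarz inequality and \eqref{eq:tail} give
\[
|P(A)-\tilde P(A)|\le H\Big(\sqrt{P(A)}+\sqrt{\tilde P(A)}\Big)\le C\bar n^{-1/2}xe^{-cx^2}.
\]

\emph{Step 4: the range $x>\sqrt{K_*}$.} Replace the coordinates one at a time. Replacing the $k$-th changes the probability of $A$ by at most
\[
Ce_k(v)\,\PP\Big(\sum_{i\ne k}w_iJ'_i<1-\tau\Big)\le Ce_k(v)e^{-cK_*},
\]
by \eqref{eq:tail} and $w_k\le\|w\|$. In addition, $P(A)$ and $\tilde P(A)$ are both at most $Ce^{-cK_*}$.

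Combining the ranges and averaging over $\tau$, for all real $v$ we have
\[
\mathcal E(v)\le C\bar n^{-1/2}|x|e^{-cx^2}+Ce^{-cK_*}\min\Big\{1,\sum_ke_k(v)\Big\}.
\]
With \eqref{eq:ek} and $\mathrm dv=\mathrm dx/\sqrt N$, this proves \eqref{eq:kol} and \eqref{eq:was}. For comparable sample sizes $K_*\ge K/\kappa$, and $K^{3/2}e^{-cK/\kappa}$ is bounded, which gives the last claim.
\end{proof}

In the next two proofs, write $\Gamma_v=\sum_kw_k\psi(\xi_k-d_k(v-p))$. It has the same atoms as $\Gamma=\Gamma_p$, and $\PP(U\le v)=\PP(\Gamma_v\ge1-\tau)$.

\begin{proof}[Proof of Corollary~\ref{cor:mc}]
By symmetry of the levels, $\Gamma_{p+y}$ has the law of $1-\Gamma_{p-y}$. In particular $\Gamma$ is symmetric about $1/2$. If $1/2$ is not an atom, then $1-\tau$ is the first atom above $1/2$. If it is an atom, then $1-\tau$ equals $1/2$ or the next atom, each with probability $1/2$. In both cases
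\[
\PP(U\le v)=\PP(\Gamma_v>1/2)+\tfrac12\PP(\Gamma_v=1/2).
\]
So $\PP(U\le p+y)+\PP(U\le p-y)=1$ for all $y$, and $\EE U=p$. Finally, $|\EE F(Q)-\EE U|\le\int\mathcal E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
For fixed levels the right side of \eqref{eq:kol} tends to zero, so in (a) and (b) we may replace $F(Q)$ by $U$.

(a) Take $v=p+x/(\rho\Sigma)$ and let $s_\psi^2=\Var\psi(\xi_1)$. Since $K_*\to\infty$, both $\max_k|\theta_k|$ and $\max_kw_k/\|w\|$ tend to zero. Uniformly in $k$, the variable $\psi(\xi_k-\theta_k)$ has mean $\bar u+\rho s_\psi\theta_k(1+o(1))$ and variance $s_\psi^2+o(1)$. Lindeberg's theorem and the condition on $w$ give
\[
\frac{\Gamma_v-\bar u}{s_\psi\|w\|}\stackrel d\to\mathcal N(x,1).
\]
The case $x=0$, together with $a_+-a_-\le\max_kw_k$, shows that $(1-\tau-\bar u)/(s_\psi\|w\|)\to\zeta$. Hence $\PP(U\le v)\to\Phi(x-\zeta)$.

(b) In this part, constants do not depend on $L$. Let $\epsilon_L(y)=\sqrt L(1/2-\psi(y))-y$. This function is odd outside a finite set, and
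\[
|\epsilon_L(y)|\le\frac1{2\sqrt L}+|y|\ind{|y|\ge\sqrt L/2}.
\]
Thus $\epsilon_L(\xi_1)$ has mean zero and $L^4$ norm $O(L^{-1/2})$. Take $v=p+x/\Sigma$, so that $\sum_k\theta_k^2=x^2$. The density of $\xi_k-\theta_k$ relative to $\xi_k$ is at $L^2$ distance $(e^{\theta_k^2}-1)^{1/2}\le C_x|\theta_k|$ from $1$. By Cauchy--Schwarz,
\[
|\EE\epsilon_L(\xi_k-\theta_k)|\le C_x|\theta_k|L^{-1/2},\qquad \EE\epsilon_L(\xi_k-\theta_k)^2\le C_x/L .
\]
Now decompose
\[
\frac{\sqrt L(\Gamma_v-1/2)}{\|w\|}=\sum_k\frac{w_k}{\|w\|}(\theta_k-\xi_k)-\sum_k\frac{w_k}{\|w\|}\epsilon_L(\xi_k-\theta_k).
\]
The first sum is Gaussian with variance one and mean tending to $x$. The second has $L^2$ norm at most $C_xL^{-1/2}$, uniformly in $K$. The case $x=0$, together with $a_+-a_-\le\|w\|/L$, shows that $\sqrt L(1-\tau-1/2)/\|w\|\to\zeta$ as $L\to\infty$, uniformly in $K$ and $w$. This proves (b).

(c) We use the classical Neyman--Pearson argument with a local perturbation. Take $v=p+x/\Sigma$ and $t=t_v$, and note that $\Sigma\to\infty$. Write $g^k$ for $g_1(t)$ at DA $k$ and $\mu_k=b_kx/\Sigma$ for its mean. Define new laws by
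\[
\mathrm d\PP'^k=(1-f_k)\,\mathrm d\PP^k,\qquad f_k=\frac{\mu_k(g^k-\mu_k)}{\Var g^k}.
\]
By \eqref{eq:moments}, $\Var g^k=b_k^2\sigma_k^2+O(x/\Sigma)$. So $\max_k\sup|f_k|\to0$, and these are eventually probability laws equivalent to $\PP^k$. Under $\PP'^k$ the mean of $g^k$ is zero, that is, $F'_k(t)=p$. Property \eqref{eq:valid} gives $\PP'(\hat Q\le t)\le\delta$.

We have $\sum_kn_k\EE f_k^2=\sum_kn_k\mu_k^2/\Var g^k\to x^2$. Expanding the logarithm and applying Lindeberg's theorem, the log-likelihood ratio $\ell=\log(\mathrm d\PP'/\mathrm d\PP)$ of the pooled data converges under $\PP$ to $\mathcal N(-x^2/2,x^2)$. With $c_*=e^{x\zeta-x^2/2}$,
\[
\PP(\hat Q\le t)\le c_*\PP'(\hat Q\le t)+\EE(1-c_*e^\ell)_+\le c_*\delta+\big(\Phi(x-\zeta)-c_*\delta\big)+o(1).
\]
Since $\{\hat Q\le t\}=\{F(\hat Q)\le v\}$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:old}]
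(a) For $j\in\{0,1\}$ let $Q^{k,j}=\inf\{t:\sum_ig_i(t)\ge j\}$ at DA $k$. The condition in \eqref{eq:old} reads $\sum_ig_i(t)\ge p\,r^k(x)$, so $Q^{k,0}\le Q_\beta^k(x)\le Q^{k,1}$ for every $x$. Hence $\mathrm{Cov}^{\rm wqq}$ lies between the weighted quantiles of $(F(Q^{k,0}))_k$ and of $(F(Q^{k,1}))_k$.

Let $|v-p|\le c$ with $c$ small. By \eqref{eq:moments} and the Berry--Esseen theorem,
\[
\PP(F(Q^{k,j})\le v)=\Phi\big(\theta_k(1+O(|v-p|))\big)+O(n_k^{-1/2})=\Phi(\theta_k)+O(n_k^{-1/2}).
\]
The last step uses $|v-p|\,|\theta_k|\,\varphi(\theta_k/2)\le Cn_k^{-1/2}$. Monotonicity in $v$ extends the estimate to all $v$. For each $v$ and $j$, we can thus couple the independent indicators $\ind{F(Q^{k,j})\le v}$ with $\ind{\xi_k\le\theta_k}$ so that they all agree except with probability $C\sum_kn_k^{-1/2}$. This proves (a).

(b) Let $X$ be uniform on $[1/2,3/2]$ for $k\ge2$, and let it have density $x$ on that interval for DA~1. Then $\omega^k(x)=x$ for $k\ge2$ and $\omega^1\equiv1$. Let the score be $Y\sim\mathrm{Uniform}([0,1])$, independent of $X$. Put
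\[
T_k=\sum_i\omega^k(X_i^k)\big(\ind{S_i^k\le\tfrac12}-\tfrac12\big),\qquad W_k=n_{\rm eff}^k\big(\ind{T_k\ge\tfrac14}-\tfrac12\big).
\]
If $Q^k_\beta(x)\le1/2$ for some $x$, then $T_k\ge1/4$. So when $\sum_kW_k<0$, the aggregated threshold exceeds $1/2$ at every $x$, and $\mathrm{Cov}^{\rm wqq}>1/2$.

Given the covariates, $T_k$ is symmetric. Therefore $\EE W_k=-\frac12\EE[n_{\rm eff}^k\ind{|T_k|<1/4}]\le0$. For $k\ge2$ the summands of $T_k$ are bounded, centered, and have a bounded density. The density of $T_k/\sqrt n$ then converges uniformly to a normal density \citep[Section~XV.5]{Feller1971}, so $\PP(|T_k|<1/4)\ge c/\sqrt n$ for large $n$. Since $n/3\le n_{\rm eff}^k\le n$, we get $\EE W_k\le-c\sqrt n$ for $k\ge2$, and $\Var W_k\le n^2/4$ for all $k$. Chebyshev's inequality gives $\PP(\sum_kW_k\ge0)\le Cn/K$.

On the other hand, the independent Beta variables $U^k$ are symmetric about $1/2$. So is $\sum_kw_k\ind{U^k\le1/2}$, which is therefore at least $1/2$ with probability at least $1/2$.
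\end{proof}

It remains to analyze a single DA, whose index we now drop. The first lemma gives monotonicity and exactness.

\begin{lemma}\label{lem:mono}
Assume ($\mathcal A1$). Then $M_i(t;u)\in(0,1)$ is nondecreasing in $t$ and $u$. For real $t$, the events $\{Q^k_l\le t\}$ increase with $l$, and $\PP(Q^k_l\le t)=\EE M_n(t;u_l)$. This probability is at most $u_l$ if $F_k(t)\le p$, and equals $u_l$ if $F_k(t)=p$. A finite $Q_l^k$ is a score with positive weight.
\end{lemma}

\begin{proof}
We have $I'=-\Phi^{-1}$ and $I''=-1/I$. So $h_i$ is nonnegative and concave, and it extends continuously by zero to $0$ and $1$. Since $h_i(x)\le\min(x,1-x)/2$, its slopes lie in $[-1/2,1/2]$. The map $(x,g)\mapsto x+h_i(x)g$ therefore sends $(0,1)\times[-1,1]$ into $(0,1)$ and is nondecreasing in both arguments. As $h_i$ does not depend on $t$ or $u$, monotonicity follows by induction.

As a function of $t$, $M_n$ is a right-continuous step function that jumps only at scores with positive weight. This gives the last claim, and also $\{Q^k_l\le t\}=\{V\le M_n(t;u_l)\}$. Finally, $h_i(M_{i-1})\ge0$ depends only on the first $i-1$ points, and $\EE g_i(t)=b(F_k(t)-p)$. So $M_i(t;u_l)$ is a supermartingale when $F_k(t)\le p$ and a martingale when $F_k(t)=p$.
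\end{proof}

The next two lemmas collect estimates needed for the main one.

\begin{lemma}\label{lem:gauss}
Let $x\in(0,1)$ and $y=\Phi^{-1}(x)$. Then
\begin{equation}\label{eq:mills}
\frac{c\,\varphi(y)}{1+|y|}\le\min(x,1-x)\le\frac{C\varphi(y)}{1+|y|}.
\end{equation}
If $|x'-x|\le\min(x,1-x)/2$, then $\frac12I(x)\le I(x')\le\frac32I(x)$ and $|\Phi^{-1}(x')-y|\le2|x'-x|/I(x)$.
\end{lemma}

\begin{proof}
Inequality \eqref{eq:mills} is the standard bound on Mills' ratio. By symmetry assume $x'\le x$. Concavity of $I$ and $I(0)=I(1)=0$ give
\[
\frac{x'}xI(x)\le I(x')\le\frac{1-x'}{1-x}I(x),
\]
which proves the second claim. The third follows because $(\Phi^{-1})'=1/I$.
\end{proof}

\begin{lemma}\label{lem:var}
Under ($\mathcal A1$)--($\mathcal A2$), $\hat\varsigma_i\in[\varsigma_0,1]$ and $\|\hat\varsigma_i^2-\varsigma^2\|_{L^{16}}\le Ci^{-1/2}$.
\end{lemma}

\begin{proof}
The range and the case $i=1$ are immediate. Let $i\ge2$. Scores with positive weight are almost surely distinct, so $\sum_{j<i}g_j(t)$ has jumps of size at most one. It is nonpositive just below $\hat q_i$, so $0\le\sum_{j<i}g_j(\hat q_i)\le1$. The differences $g_j(\hat q_i)-g_j(q)$ all have the same sign. Therefore
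\[
\Big|\sum_{j<i}\big(g_j(\hat q_i)^2-g_j(q)^2\big)\Big|\le\Big|\sum_{j<i}\big(g_j(\hat q_i)-g_j(q)\big)\Big|\le1+\Big|\sum_{j<i}g_j(q)\Big| .
\]
Both $\sum_{j<i}g_j(q)$ and $\sum_{j<i}(g_j(q)^2-\varsigma^2)$ are sums of independent, bounded, centered variables. By Hoeffding's inequality their $L^{16}$ norms are $O(\sqrt i)$. Divide by $i-1$. Taking the maximum with $\varsigma_0^2\le\varsigma^2$ cannot increase the error.
\end{proof}

We now prove the inequality on which Theorem~\ref{thm:main}(b) rests. Telescoping a Gaussian potential is classical \citep{Bolthausen1982}. The useful feature of the potential below is that it is the identity map when $v=p$, so every error term carries a factor $v-p$.

\begin{lemma}[Berry--Esseen inequality anchored at $p$]\label{lem:core}
Assume ($\mathcal A1$)--($\mathcal A2$). Fix $l$, write $z=z_l$, and put
\[
\pi(v)=\PP(F(Q_l^k)\le v),\qquad\gamma(v)=\Phi\big(z+\sqrt n(v-p)/\sigma\big).
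\]
There is $C=C(p,B,z)$ such that, for all $n\ge1$ and all real $v$,
\[
|\pi(v)-\gamma(v)|\le C\min\{|v-p|,n^{-1/2}\},\qquad\int_{\mathbb R}|\pi(v)-\gamma(v)|\,\mathrm dv\le C/n .
\]
\end{lemma}

\begin{proof}
Until Step~4, fix $v\in(0,1)$. Let $\mu=b(v-p)$ and $\theta=\mu\sqrt n/\varsigma=\sqrt n(v-p)/\sigma$, so that $|\mu|\sqrt n\le|\theta|$. Index time by the number $s=n,\dots,0$ of unused points, and put
\[
x_s=M_{n-s}(t_v;u_l),\qquad\vartheta_s=\frac{\mu\sqrt s}\varsigma,\qquad T(x,\vartheta)=\Phi(\Phi^{-1}(x)+\vartheta),\qquad R_s=T(x_s,\vartheta_s).
\]
Then $R_n=\gamma(v)$, and $\EE R_0=\pi(v)$ by Lemma~\ref{lem:mono}. Define
\[
\varepsilon=\max_{0\le s\le n}|\EE R_s-\gamma(v)|,\qquad\nu_s=\EE[R_s(1-R_s)] .
\]

The step from $s$ to $s-1$ uses the point $i=n-s+1$. Write $\EE_s$ for expectation given the earlier points, and abbreviate
\[
x=x_s,\qquad y=\Phi^{-1}(x),\qquad g=g_i(t_v),\qquad\lambda=h_i(x)/\varphi(y),\qquad\chi=\lambda\varsigma\sqrt s .
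\]
Thus $x_{s-1}=x+\lambda\varphi(y)g$, with $\lambda\le C/\sqrt s$ and $\chi\le C$. Call the step \emph{capped} if the first entry in the definition of $h_i$ does not attain the minimum. In an uncapped step $\chi=\varsigma/\hat\varsigma_i$ and $\lambda^2\ge1/s$. In a capped step \eqref{eq:mills} gives $\lambda\ge c/(1+|y|)$, and hence
\begin{equation}\label{eq:capped}
1+|y|\ge c\sqrt s .
\end{equation}
In both cases,
\begin{equation}\label{eq:chi}
(\chi-1)^2\le C(\hat\varsigma_i^2-\varsigma^2)^2+C(1+|y|)/\sqrt s .
\end{equation}

\emph{Step 1: the drift of $R_s$.} Direct differentiation gives
\[
\partial_xT=\frac{\varphi(y+\vartheta)}{\varphi(y)},\qquad
\partial_x^2T=-\frac{\vartheta\,\varphi(y+\vartheta)}{\varphi(y)^2},\qquad
\partial_x^3T=\frac{\vartheta(\vartheta-y)\varphi(y+\vartheta)}{\varphi(y)^3}.
\]
Let $x'$ lie between $x_s$ and $x_{s-1}$, let $y'=\Phi^{-1}(x')$, and let $\vartheta'$ lie between $\vartheta_s$ and $\vartheta_{s-1}$. By Lemma~\ref{lem:gauss}, $\varphi(y')\ge\varphi(y)/2$ and $|y'-y|\le2\lambda$. So $y'+\vartheta'$ is within $C$ of $y+\vartheta_s=\Phi^{-1}(R_s)$. It follows that
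\begin{equation}\label{eq:G}
(1+|y'+\vartheta'|)\,\varphi(y'+\vartheta')\le CG_s,\qquad G_s:=\big(R_s(1-R_s)\big)^{7/8}.
\end{equation}
Indeed, with $a=y+\vartheta_s$, the left side is at most $C(1+|a|)e^{-a^2/2+C|a|}$, while \eqref{eq:mills} gives $G_s\ge ce^{-7a^2/16}/(1+|a|)$.

Put $\phi=\varphi(y+\vartheta_{s-1})$ and expand in $x$ to third order. The remainder is controlled by \eqref{eq:G}, together with $\lambda^3|\vartheta_{s-1}|\le C|\mu|/s$ and $|\vartheta_{s-1}-y'|\le2|\theta|+|y'+\vartheta_{s-1}|$. We obtain
\[
\EE_sR_{s-1}-T(x,\vartheta_{s-1})=\phi\Big(\lambda\mu-\frac12\vartheta_{s-1}\lambda^2\EE g^2\Big)+O\Big(\frac{|\mu|(1+|\theta|)}sG_s\Big).
\]
Expanding in $\vartheta$, and using $(\vartheta_s-\vartheta_{s-1})^2\le C\mu^2/s\le C|\mu|/s$,
\[
R_s-T(x,\vartheta_{s-1})=\phi\,(\vartheta_s-\vartheta_{s-1})+O\big(|\mu|G_s/s\big).
\]
By \eqref{eq:moments}, the three leading terms are
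\begin{gather*}
\lambda\mu=\frac{\mu\chi}{\varsigma\sqrt s},\qquad
\vartheta_s-\vartheta_{s-1}=\frac{\mu}{2\varsigma\sqrt s}+O(|\mu|s^{-3/2}),\\
\frac12\vartheta_{s-1}\lambda^2\EE g^2=\frac{\mu\chi^2}{2\varsigma\sqrt s}+O\big(|\mu|s^{-3/2}+\mu^2s^{-1/2}\big).
\end{gather*}
Since $\mu^2s^{-1/2}\le|\mu||\theta|/s$, subtraction gives
\[
\EE_sR_{s-1}-R_s=-\frac{\mu\,\phi}{2\varsigma\sqrt s}(\chi-1)^2+O\Big(\frac{|\mu|(1+|\theta|)}sG_s\Big).
\]
Insert \eqref{eq:chi}, and note that $(1+|y|)\phi\le C(1+|\theta|)G_s$ by \eqref{eq:G}. Then
\[
|\EE_sR_{s-1}-R_s|\le C|\mu|\,G_s\Big(\frac{1+|\theta|}s+\frac{(\hat\varsigma_i^2-\varsigma^2)^2}{\sqrt s}\Big).
\]
Take expectations, apply H\"older's inequality with exponents $8/7$ and $8$ together with Lemma~\ref{lem:var}, and sum over $s$:
\begin{equation}\label{eq:sum}
\varepsilon\le C|\mu|\sum_{s=1}^n\nu_s^{7/8}\Big(\frac{1+|\theta|}s+\frac1{\sqrt s\,(n-s+1)}\Big).
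\end{equation}

\emph{Step 2: the process approaches $\{0,1\}$.} Let $\iota_s=\EE I(x_s)$ and $\eta=\varsigma_0^2/3\le1/12$. Between $x_s$ and $x_{s-1}$, Lemma~\ref{lem:gauss} gives $I''\le-2/(3I(x))$. By Taylor's theorem and \eqref{eq:moments},
\[
\EE_sI(x_{s-1})\le\varphi(y)(1-\eta\lambda^2)+\lambda|\mu|\,|y|\varphi(y).
\]
In an uncapped step $\lambda^2\ge1/s$. In a capped step \eqref{eq:capped} gives $\varphi(y)\le C/s$. Therefore
\[
\iota_{s-1}\le(1-\eta/s)\,\iota_s+C|\mu|s^{-1/2}+Cs^{-2}.
\]
Iterate, using $\prod_{j=s+1}^m(1-\eta/j)\le((s+1)/(m+1))^\eta$ and $\eta<1/2$. For $1\le s\le n$,
\[
\iota_s\le C\Big(\frac sn\Big)^\eta+C\sum_{m=s+1}^n\Big(\frac sm\Big)^\eta\big(|\mu|m^{-1/2}+m^{-2}\big)\le C(1+|\theta|)\Big(\frac sn\Big)^\eta+\frac Cs .
\]
The function $\Phi(1-\Phi)$ is $1$-Lipschitz, and $x(1-x)\le CI(x)$ by \eqref{eq:mills}. Hence $\nu_s\le C\iota_s+|\vartheta_s|$, where $|\vartheta_s|=|\theta|\sqrt{s/n}$. It follows that $\nu_s\le C(1+|\theta|)((s/n)^\eta+1/s)$, and so
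\begin{equation}\label{eq:decay}
\sum_{s=1}^n\frac{\nu_s^{1/8}}s\le C(1+|\theta|).
\end{equation}

\emph{Step 3: a self-bounding inequality.} Let $\bar\gamma=\min\{\gamma(v),1-\gamma(v)\}$, so that $\bar\gamma\le Ce^{-\theta^2/4}$. We have
\[
\nu_s\le\min\{\EE R_s,1-\EE R_s\}\le\bar\gamma+\varepsilon .
\]
In \eqref{eq:sum} write $\nu_s^{7/8}\le(\bar\gamma+\varepsilon)^{3/4}\nu_s^{1/8}$. By \eqref{eq:decay} and $\sum_ss^{-1/2}(n-s+1)^{-1}\le C$,
\[
\varepsilon\le\Lambda(\bar\gamma+\varepsilon)^{3/4},\qquad\Lambda=C|\mu|(1+|\theta|)^2 .
\]
If $\varepsilon\le\bar\gamma$, this gives $\varepsilon\le\Lambda(2\bar\gamma)^{3/4}$. Otherwise it gives $\varepsilon\le8\Lambda^4$. In either case,
\begin{equation}\label{eq:local}
|\pi(v)-\gamma(v)|\le C|\mu|e^{-\theta^2/8}+C\mu^4(1+|\theta|)^8 .
\end{equation}

\emph{Step 4: all values of $v$.} Recall that $|\mu|\le\min\{|v-p|,|\theta|/\sqrt n\}$ and $\mathrm dv=\sigma\,\mathrm d\theta/\sqrt n$.

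Suppose first that $v\in(0,1)$ and $|\theta|\le n^{1/12}$. The first term of \eqref{eq:local} is at most $C\min\{|v-p|,n^{-1/2}\}$, and its integral is at most $C/n$. The second term is at most $C|\mu|n^{-7/12}\le C\min\{|v-p|,1/n\}$.

Next suppose that $v\in(0,1)$ and $\theta>n^{1/12}$. Let $v_*\in(p,v)$ correspond to $\theta=n^{1/12}$. By \eqref{eq:local}, both $\pi(v_*)$ and $\gamma(v_*)$ are at least $1-C/n$. Monotonicity then gives $|\pi(v)-\gamma(v)|\le C/n$, which suffices because $|v-p|\ge c/\sqrt n$. The case $\theta<-n^{1/12}$ is symmetric, and $v=0$ follows by right continuity.

Finally, if $v<0$ or $v\ge1$, then $\pi(v)$ equals $0$ or $1$ respectively, and $|\theta|\ge c\sqrt n$. The error is at most $Ce^{-\theta^2/4}$, which satisfies both bounds.
\end{proof}

\section{Designing the weights}\label{sec:weights}

Let DA $k$ set aside a pilot sample of $\lceil\sqrt{n_k}\rceil$ points, disjoint from the $n_k$ points used in \eqref{eq:rec}. Together the pilots contain at most $2N/\sqrt{\bar n}$ points. From its pilot, the DA computes the scale estimate $\hat\varsigma$ of Section~\ref{sec:method} and the mean weight $\bar r$. It sets
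\[
\tilde\sigma_k=\frac{\hat\varsigma}{\max\{\bar r,1/B\}},\qquad\tilde d_k=\frac{\sqrt{n_k}}{\tilde\sigma_k},
\]
and sends $\tilde d_k$ with its reports. The server takes $w_k\propto\tilde d_k$. The reports do not depend on $w$, so one round still suffices.

Since $\tilde\sigma_k\in[\varsigma_0,B]$, these weights are balanced with $\kappa=B/\varsigma_0$. Theorem~\ref{thm:main} and Corollary~\ref{cor:mc} therefore hold conditionally on the pilots. By Lemma~\ref{lem:var} and $\Var\bar r\le n_k^{-1/2}$, we have $\EE(\tilde\sigma_k^{-1}-\sigma_k^{-1})^2\le Cn_k^{-1/2}$. Hence
\[
\frac{\EE\|\tilde d-d\|^2}{\|d\|^2}\le\frac CN\sum_k\sqrt{n_k}\le\frac C{\sqrt{\bar n}} .
\]
So $\langle w,d\rangle/(\|w\|\|d\|)\to1$ in probability when $\bar n\to\infty$. Passing to almost surely convergent subsequences and using bounded convergence, parts (a) and (b) of Theorem~\ref{thm:eff} hold for these estimated weights.

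\end{document}
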